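\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gopt}{\mathcal{G}_{\mathrm{opt}}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DPP}{\mathsf{DPP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On Matching the Globally Optimal CVOD Energy\\ by Column Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partition-based algorithms for the column subset selection problem (CSSP) divide the columns of a matrix into Voronoi sets and then select columns from each set. Emelianenko and Oldaker \cite{EO2} bounded the resulting error in terms of the energy at which the Centroidal Voronoi Orthogonal Decomposition (\textsf{CVOD}) terminates. One would like to replace this value by the global minimum of the energy, but that minimum is NP-hard to approximate within any polynomial factor. We show that column selection can compete with it nonetheless. We give a randomized polynomial-time algorithm that selects exactly $r$ columns, forms no partition, and has squared Frobenius error $O(d_*+1)$ times the energy of \emph{every} partition whose centroids have dimension at most $d_*$ and total dimension at most $r$. The factor is independent of the number of Voronoi sets, no assumption is made on the matrix, and the dependence on $d_*$ is optimal. For data drawn from a union of subspaces with diffuse noise, this replaces the classical factor $r+1$ by $O(d_*+1)$.
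\end{abstract}

\section{Introduction}

A low-rank approximation built from actual columns of a data matrix is easier to interpret than a truncated singular value decomposition (SVD). The price is accuracy: with $r$ columns, the squared Frobenius error can exceed that of the rank-$r$ SVD by a factor approaching $r+1$ \cite{DRVW}. Many data sets, however, lie near a union of subspaces of dimension much smaller than $r$. Emelianenko and Oldaker \cite{EO1,EO2,EO3} proposed to use such structure by first partitioning the columns with the Centroidal Voronoi Orthogonal Decomposition (\textsf{CVOD}) \cite{DG}, and then selecting $d_i$ columns from the Voronoi set whose centroid has dimension $d_i$. In \cite{EO2} they asked how the quality of the partition governs that of the selected columns, and they bounded the error by a conditioning factor times the \textsf{CVOD} energy at termination. This leaves open whether the accuracy promised by the \emph{best} partition can be reached efficiently. Improving the partitioning step is not a general solution, since finding a nearly optimal partition is NP-hard already for two-dimensional centroids.

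The purpose of this paper is to answer that question. Given only $A$ and $r$, our algorithm returns a matrix $C$ of exactly $r$ columns of $A$ such that, with high probability,
\begin{equation}\label{eq:intro}
\|(I_m-CC^\dagger)A\|_F^2\;\le\;3500\,\bigl(1+\max_i d_i\bigr)\sum_{i=1}^k\sum_{x\in V_i}\|(I_m-\Theta_i)x\|_2^2
\end{equation}
for every $k$, every partition $\{V_i\}_{i=1}^k$ of the columns, and all orthogonal projectors $\Theta_i$ of ranks $d_i$ with $\sum_i d_i\le r$. Apart from the constant, which we have not optimized, no choice of $r$ columns can satisfy a better bound, even if the optimal partition is known. The proof has two parts. The first is a pivoting rule, based on a Perron eigenvector, whose error is within a factor exponential in the $d_i$, but independent of $k$, of the energy of any partition. The second shows that a volume sample of a suitable size reduces the dimensions of the unknown centroids to constants, in an exponential-moment sense, at the cost of a factor $O(1+\max_i d_i)$ in the energy. Section 2 reviews the CSSP and the closest earlier results, Section 3 describes the algorithms, and Section 4 contains the analysis and the lower bounds. We close with some open questions.

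\section{The Column-Subset Selection Problem (CSSP)}

Throughout, $A\in\mathbb{R}^{m\times n}$ has rank $\rho$, the target rank satisfies $0<r<\rho$, and $A_r$ is the rank-$r$ truncated SVD. The CSSP asks for $r$ columns $C$ of $A$ that make $\|(I_m-CC^\dagger)A\|_F^2$ small. All approximation factors below refer to this squared error.

\emph{Volume sampling} of size $s$ draws an $s$-element index set $S$ with probability proportional to $\det(A(:,S)^TA(:,S))$. For $s=r$ its expected error is at most $(r+1)\|A-A_r\|_F^2$, which is optimal in the worst case \cite{DRVW}, and it can be implemented in polynomial time \cite{DR,KT}. Adaptive randomized pivoting attains the same factor \cite{CK}. When it is run in stages of sizes $r_1,r_2,\ldots$, the known bound is $\prod_j(1+r_j)$ \cite{GX}. Sampling one column at a time by squared residual norm gives the factor $2^r$ \cite{CETW}; see \cite{Epp} for a recent analysis of that method. Smaller factors are available if one selects more columns than the comparison rank \cite{GS}, or makes assumptions on the singular values \cite{DKM} or the leverage scores \cite{BBC}. None of these bounds involves the clustering of the columns.

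Bounds in terms of a clustering cost are known for point centroids. Zhang, Tsang and Kwok \cite{ZTK} bound the Nystr\"om error by a $k$-means cost, and Oglic and G\"artner \cite{OG} use $k$-means++ seeding \cite{AV} to come within $O(\log k)$ of the optimal kernel $k$-means cost. In that setting the clustering itself can be approximated within a constant factor \cite{Kan}. For subspace centroids, the approximation scheme of \cite{DRVW} takes time exponential in the number and dimension of the subspaces. To our knowledge, \eqref{eq:intro} is the first polynomial-time guarantee for exactly $r$ columns, relative to the optimal energy, whose factor does not grow with $k$. This is so even when every $d_i$ equals two.

\section{CVOD-competitive CSSP}

We first recall the \textsf{CVOD} energy, which serves as our benchmark, and then describe the two routines that compete with it.

\medskip
\noindent\textbf{Notation: } We write $[h]=\{1,\ldots,h\}$, and $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ for the singular values of a matrix $B$. Lists of singular values and eigenvalues are padded with zeros. For an integer $h\ge0$ let
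$$\tau_h(B)=\sum_{j>h}\sigma_j(B)^2=\min_{\rank(B')\le h}\|B-B'\|_F^2 .$$
Thus $\tau_0(B)=\|B\|_F^2$, and $\tau_h(PB)\le\tau_h(B)$ for every orthogonal projector $P$. For $S\subset[n]$, let $P_S$ be the orthogonal projector onto the range of $A(:,S)$, and put $\err(S)=\|(I_m-P_S)A\|_F^2$. The corresponding projector for another matrix $M$ is $P_S^M$. The indicator of an event $\mathcal A$ is $\one_{\mathcal A}$.

\subsection{CVOD}

Let $d=(d_1,\ldots,d_k)$ be a multi-index of nonnegative integers, and let $d_*=\max_i d_i$. We call $d$ \emph{admissible} if $\sum_i d_i\le r$. A partition $\I_1,\ldots,\I_k$ of $[n]$, with empty sets allowed, determines the matrices $V_i=A(:,\I_i)$. The \textsf{CVOD} energy is $\sum_i\|(I_m-\Theta_i)V_i\|_F^2$, where the centroid $\Theta_i$ is an orthogonal projector of rank $d_i$. Its global minimum is
$$\Gopt(d)=\min_{\I_1,\ldots,\I_k}\ \sum_{i=1}^k\tau_{d_i}(V_i).$$
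For admissible $d$ we have $\Gopt(d)\ge\|A-A_r\|_F^2>0$. The \textsf{CVOD} algorithm seeks this minimum by Lloyd iteration, and \textsf{adaptCVOD} \cite{EO1} also varies $d$. Minimizing the same energy is known elsewhere as projective clustering or the $k$-subspaces problem.

\subsection{Perron Pivoting}

Let $Y=(I_m-P_S)A\neq0$ be the current residual, with columns $y_x$. Put $\Omega=\{x: y_x\ne0\}$, and $\hat y_x=y_x/\|y_x\|_2$ for $x\in\Omega$. The matrix
\begin{equation}\label{eq:gamma}
\Gamma_{xz}=\frac{(y_x^Ty_z)^2}{\|y_x\|_2\|y_z\|_2},\qquad x,z\in\Omega,
\end{equation}
is symmetric and entrywise nonnegative. Its largest eigenvalue $\theta>0$ therefore has a nonnegative eigenvector $v$. We draw the next column from the distribution
\begin{equation}\label{eq:p}
p_x=\frac{v_x\|y_x\|_2}{\sum_{z\in\Omega}v_z\|y_z\|_2}\quad(x\in\Omega),\qquad p_x=0\quad(x\notin\Omega).
\end{equation}
As Lemma \ref{lem:perron} shows, the expected decrease of $\|y_x\|_2^2$ is then exactly $\theta p_x$ for every $x$. A group of columns that is already well approximated has little residual left to lose, and this limits how often it can be selected.

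\begin{algorithm}[ht]
\caption{$\mathsf{PerronCSSP}(A,r,S)$}
\KwData{$A$, a target rank $r<\rho$, and a set $S$ indexing at most $r$ linearly independent columns.}
\KwResult{A superset of $S$ indexing $r$ linearly independent columns.}
$Y\leftarrow(I_m-P_S)A$\;
\While{$|S|<r$}{
Draw $x$ from the distribution \eqref{eq:p}\;
$S\leftarrow S\cup\{x\}$, \quad $Y\leftarrow(I_m-\hat y_x\hat y_x^T)Y$\;
}
return $S$\;
\end{algorithm}

\subsection{Volume Sampling with Perron Completion}

The full algorithm draws a volume sample and completes it with \textsf{PerronCSSP}. The right size for the sample depends on the unknown partition, so every size is tried. Volume sampling was followed by adaptive sampling already in \cite{DRVW}, where the second stage adds columns beyond the target rank. Here the two stages share the budget $r$.

\begin{algorithm}[ht]
\caption{$\mathsf{VolPerronCSSP}(A,r,\delta)$}
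\KwData{$A$, a target rank $r<\rho$, and a failure probability $0<\delta<1$.}
\KwResult{$C\in\mathbb{R}^{m\times r}$, consisting of linearly independent columns of $A$.}
\For{$j=1,\ldots,\lceil12\ln(1/\delta)\rceil$}{
\For{$s=0,\ldots,r$}{
$S\leftarrow$ a fresh volume sample of size $s$\;
$S_{j,s}\leftarrow\mathsf{PerronCSSP}(A,r,S)$\;
}}
return $C=A(:,S_{j,s})$ for a pair $(j,s)$ minimizing $\err(S_{j,s})$\;
\end{algorithm}

We work in exact arithmetic and, as usual, count a symmetric $n\times n$ eigendecomposition as $O(n^3)$ operations. Both stages need only $A^TA$. With the volume sampler of \cite{KT}, the total cost is $O(mn^2+r^2n^3\log(2/\delta))$.

\section{Analysis}

We start from the following inequality, which is established in the proof of Theorem 3 of \cite{EO2}.

\begin{theorem}[Emelianenko and Oldaker]\label{thm:EO}
Suppose that \textsf{CVOD} or \textsf{adaptCVOD} terminates with Voronoi sets $V_i$, centroid dimensions $d_i$ and energy $\G^*$. Let $C_i$ consist of $d_i$ linearly independent columns of $V_i$, and let $C=[C_1\cdots C_k]$. Then
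$$\|(I_m-CC^\dagger)A\|_F^2\le\zeta^2\,\G^*,\qquad\zeta=\max_i\bigl(1+\|C_i^\dagger\|_2\|V_i\|_2\bigr).$$
\end{theorem}

The factor $\zeta^2$ is easy to improve, since volume sampling within each $V_i$ gives expected error at most $(d_*+1)\G^*$. The difficulty is to pass from $\G^*$ to $\Gopt(d)$. An algorithm that cannot see the optimal partition will take too many columns from some of its sets, and with a budget of exactly $r$ it must then take too few from others. Our task is to bound the cost of these misplaced columns. In what follows, the partition appears only in the proofs.

\subsection{Preliminaries}

For a matrix $M$ and $t>0$, let $\DPP_t(M)$ be the distribution on sets of column indices given by
$$\Prob(S)=\frac{t^{|S|}\det(M(:,S)^TM(:,S))}{\det(I+tM^TM)} .$$
Conditioned on $|S|=s$, this is volume sampling of size $s$. Our first lemma collects known properties of this determinantal point process.

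\begin{lemma}\label{lem:dpp}
Let $S\sim\DPP_t(M)$, let $K=tM^T(I+tMM^T)^{-1}M$, and let $\I$ be a set of column indices.
\begin{enumerate}
\item[(a)] $|S\cap\I|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $K(\I,\I)$.
\item[(b)] Let $W$ be an orthogonal matrix of right singular vectors of $M$. Then $S$ can be generated as follows. Include each $j$ in a set $J$ independently with probability $t\sigma_j(M)^2/(1+t\sigma_j(M)^2)$. Then draw $S$, with $|S|=|J|$, with probability $\det(W(S,J))^2$.
\item[(c)] Given $S\setminus\I=T$, the set $S\cap\I$ has distribution $\DPP_t\bigl((I-P^M_T)M(:,\I)\bigr)$.
\item[(d)] $\E\|(I-P^M_S)M(:,\I)\|_F^2=t^{-1}\E|S\cap\I|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $S$ is determinantal with kernel $K$ \cite[Theorem 2.2]{KT}, and hence $S\cap\I$ is determinantal with kernel $K(\I,\I)$. Parts (a) and (b) now follow from \cite[Theorem 7]{HKPV}. For (c), the squared volume of the columns in $T\cup T'$ is the squared volume of those in $T$ times the squared volume of $(I-P_T^M)M(:,T')$. The same factorization gives
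$$t\,\Prob(S)\,\|(I-P_S^M)M(:,x)\|_2^2=\Prob(S\cup\{x\})\qquad(x\notin S).$$
Summing over $x\in\I$ and $S\not\ni x$ proves (d).
\end{proof}

The next lemma describes what a determinantal sample leaves behind. It rests on the interpolation identity for volume sampling \cite{DW,CK}, whose short proof we include.

\begin{lemma}\label{lem:local}
Let $(J,S)$ be generated as in Lemma \ref{lem:dpp}(b), let $h\ge0$, and put $a=|J\cap[h]|$. Then
$$\E\bigl[\tau_{h-a}\bigl((I-P_S^M)M\bigr)\,\big|\,J\bigr]\le(|J|+1)\,\tau_h(M).$$
\end{lemma}

\begin{proof}
Fix $J$, which we may assume is nonempty. Split the SVD as $M=M_1+M_2+M_3$, where $M_1$ contains the terms indexed by $J$ and $M_2$ those indexed by $[h]\setminus J$. Then $\rank(M_2)\le h-a$ and $\|M_3\|_F^2\le\tau_h(M)$. Let $X=W(S,J)^{-T}W(:,J)^T$. We have $M_1=M_1(:,S)X$, and $M_2-M_2(:,S)X$ has rank at most $h-a$. Since $(I-P_S^M)M=(I-P_S^M)(M-M(:,S)X)$, it follows that
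$$\tau_{h-a}\bigl((I-P_S^M)M\bigr)\le\|M_3-M_3(:,S)X\|_F^2 .$$
Let $z^T$ be a row of $M_3$, and put $Z=[\,W(:,J)\ \ z\,]$. The vector $z$ is orthogonal to the columns of $W(:,J)$, so $\det(Z^TZ)=\|z\|_2^2$. Entry $x$ of $z^T-z(S)^TX$ vanishes for $x\in S$. For $x\notin S$ it is a Schur complement, equal to $\pm\det Z(S\cup\{x\},:)/\det W(S,J)$. By the Cauchy--Binet formula,
$$\E\bigl[\|z^T-z(S)^TX\|_2^2\,\big|\,J\bigr]\le\sum_{|S|=|J|}\ \sum_{x\notin S}\det\bigl(Z(S\cup\{x\},:)\bigr)^2=(|J|+1)\|z\|_2^2 .$$
Summing over the rows of $M_3$ completes the proof.
\end{proof}

We now turn to the pivoting rule. The distribution $p$ is a quadratic form in the residual columns, and the single number $\theta$ controls every possible Voronoi set.

\begin{lemma}\label{lem:perron}
Let $Y\ne0$, let $\theta$ and $p$ be as in \eqref{eq:gamma}--\eqref{eq:p}, and define the positive semidefinite matrix $Q=\theta^{-1}\sum_{z\in\Omega}p_z\hat y_z\hat y_z^T$.
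\begin{enumerate}
\item[(a)] $p_x=y_x^TQy_x$ for every $x$.
\item[(b)] If $x\sim p$, then $\E\|N^T\hat y_x\|_2^2=\theta\tr(N^TQN)$ for every fixed matrix $N$ with $m$ rows. In particular, one pivot decreases $\|Y\|_F^2$ by $\theta$ in expectation.
\item[(c)] $\|Y(:,\I)\|_F^2\le\theta h+2\tau_h(Y(:,\I))$ for every $\I\subset[n]$ and every $h\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale $v$ so that $p_x=v_x\|y_x\|_2$. For $x\in\Omega$,
$$\theta\,y_x^TQy_x=\sum_{z\in\Omega}v_z\frac{(y_x^Ty_z)^2}{\|y_z\|_2}=\|y_x\|_2(\Gamma v)_x=\theta p_x ,$$
and both sides vanish for $x\notin\Omega$. This proves (a). Part (b) follows from $\E\,\hat y_x\hat y_x^T=\theta Q$ and $\tr(Y^TQY)=\sum_xp_x=1$.

For (c), put $e=\|Y(:,\I)\|_F^2$ and $f=\tau_h(Y(:,\I))$. We may assume $e>0$. Evaluating the quadratic form of $\Gamma$ at the vector with entries $\|y_x\|_2$ on $\I\cap\Omega$, and zero elsewhere, gives
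$$\sum_j\sigma_j(Y(:,\I))^4=\sum_{x,z\in\I}(y_x^Ty_z)^2\le\theta e .$$
By the Cauchy--Schwarz inequality for the $h$ largest squared singular values, $e^2-2ef\le(e-f)^2\le h\theta e$. Now divide by $e$.
\end{proof}

Our last preliminary result analyzes one pivot relative to a fixed partition $\I_1,\ldots,\I_k$. Write $Y_i=Y(:,\I_i)$. Let $c_0=1$ and $c_h=4c_{h-1}+1$, so that $c_h=(4^{h+1}-1)/3$. Given nonnegative integers $h_1,\ldots,h_k$, which we regard as the centroid dimensions still to be covered, define the weighted energy
$$\Psi=\sum_{i=1}^kc_{h_i}\tau_{h_i}(Y_i).$$
Each pivot will be labeled \emph{productive} or \emph{wasted}. A productive pivot in $\I_i$ requires $h_i\ge1$ and lowers $h_i$ by one. All other dimensions stay the same, and a wasted pivot changes none of them. Primes denote values after the pivot.

\begin{lemma}\label{lem:step}
Let $Y\ne0$ and $x\sim p$. There is a randomized labeling such that the event $\mathcal W$ of a wasted pivot and the expected decrease $\eta=\Psi-\E\Psi'$ satisfy
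$$\eta\ge\E\bigl[\one_{\mathcal W}(\Psi-\Psi')\bigr]\ge0\qquad\text{and}\qquad\theta\,\Prob(\mathcal W)\le4\eta .$$
\end{lemma}

\begin{proof}
Put $f_i=\tau_{h_i}(Y_i)$ and $f_i'=\tau_{h_i'}(Y_i')$. Write $Y_i=B_i+N_i$, where $B_i$ is the rank-$h_i$ truncated SVD, so that $N_iB_i^T=0$ and $\|N_i\|_F^2=f_i$. For $x\in\I_i$, let $y_x=b_x+n_x$ be the corresponding splitting of the column, and set
$$\beta_x=b_x^TQb_x,\qquad\nu_x=n_x^TQn_x,\qquad\bar\beta_i=\sum_{x\in\I_i}\beta_x,\qquad\bar\nu_i=\sum_{x\in\I_i}\nu_x .$$
Lemma \ref{lem:perron}(a) and $N_iB_i^T=0$ give
$$p_x\le2\beta_x+2\nu_x,\qquad\sum_{x\in\I_i}p_x=\bar\beta_i+\bar\nu_i .$$

\emph{The labeling.} For $x\in\I_i$, let $u_x=\min\{p_x,2\beta_x\}$ if $\bar\beta_i\ge3\bar\nu_i$, and let $u_x=0$ otherwise. When $x$ is drawn, call it productive with probability $u_x/p_x$. If $h_i=0$ then $\beta_x=0$ and $u_x=0$, as required. Let $\mathcal A_i$ be the event of a productive pivot in $\I_i$, and let $\bar u_i=\Prob(\mathcal A_i)=\sum_{x\in\I_i}u_x$.

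If $\bar\beta_i\ge3\bar\nu_i$, a wasted pivot in $\I_i$ has probability at most $2\bar\nu_i$, and therefore
\begin{equation}\label{eq:u}
\bar u_i\ge\bar\beta_i-\bar\nu_i\ge\tfrac23\bar\beta_i .
\end{equation}
Otherwise it has probability $\bar\beta_i+\bar\nu_i\le4\bar\nu_i$. Summing over $i$,
\begin{equation}\label{eq:waste}
\Prob(\mathcal W)\le4\sum_i\bar\nu_i .
\end{equation}

\emph{Productive pivots.} Suppose $x\in\I_i$ and $u_x>0$, so that $\beta_x>0$. Put $w=B_i^TQb_x/\beta_x$. Then
$$Y_i-y_xw^T=\Bigl(I_m-\frac{b_xb_x^TQ}{\beta_x}\Bigr)B_i+(N_i-n_xw^T).$$
The first term has rank at most $h_i-1$, because the matrix in parentheses annihilates the nonzero column $b_x$ of $B_i$. Since $N_iw=0$, the second term has squared norm $f_i+\|n_x\|_2^2\|w\|_2^2$. The Cauchy--Schwarz inequality for $Q$ gives
$$\|w\|_2^2=\sum_{z\in\I_i}(b_z^TQb_x)^2/\beta_x^2\le\bar\beta_i/\beta_x .$$
As $Y_i'=(I_m-\hat y_x\hat y_x^T)(Y_i-y_xw^T)$, a productive pivot at $x$ yields $f_i'\le f_i+\|n_x\|_2^2\,\bar\beta_i/\beta_x$. Using $u_x\le2\beta_x$ and \eqref{eq:u}, we get $\E[\one_{\mathcal A_i}f_i']\le\bar u_if_i+2\bar\beta_if_i$ and hence
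\begin{equation}\label{eq:four}
\E[\one_{\mathcal A_i}f_i']\le4\bar u_if_i .
\end{equation}
If $\bar\beta_i<3\bar\nu_i$, then $\Prob(\mathcal A_i)=0$ and \eqref{eq:four} holds trivially.

\emph{The decrease of $\Psi$.} Let $\Delta_i=\|N_i^T\hat y_x\|_2^2$. Then $0\le\Delta_i\le f_i$, and $\E\Delta_i=\theta\bar\nu_i$ by Lemma \ref{lem:perron}(b). Outside $\mathcal A_i$ we have $h_i'=h_i$, so
$$f_i'\le\|(I_m-\hat y_x\hat y_x^T)N_i\|_F^2=f_i-\Delta_i .$$
By \eqref{eq:four} and $c_h-4c_{h-1}=1$,
$$\eta\ge\sum_i\Bigl(\bar u_if_i+\E\bigl[\one_{\mathcal A_i^c}\,c_{h_i}(f_i-f_i')\bigr]\Bigr).$$
The integrands are nonnegative and $\mathcal W\subset\mathcal A_i^c$ for all $i$, which proves the first assertion. Moreover $\bar u_if_i\ge\E[\one_{\mathcal A_i}\Delta_i]$ and $c_{h_i}\ge1$. Thus $\eta\ge\sum_i\E\Delta_i=\theta\sum_i\bar\nu_i$, and the second assertion follows from \eqref{eq:waste}.
\end{proof}

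\subsection{Error Bounds}

We prove one theorem for each stage of the algorithm and then combine them. The first says that \textsf{PerronCSSP} competes with every partition, with no loss in the number of sets. Keeping count of wasted pivots is an idea from the analysis of $k$-means++ \cite{AV}, and our potential is modeled on Dasgupta's version of that analysis \cite{Das}. There the wasted steps cost a factor $\log k$. Here Lemma \ref{lem:step} charges them to the decrease of $\Psi$.

\begin{theorem}\label{thm:perron}
Let $S_0$ index linearly independent columns of $A$, let $\{V_i\}_{i=1}^k$ be any column partition, and let $h_1,\ldots,h_k$ be nonnegative integers with $|S_0|+\sum_ih_i\le r$. Then $S=\mathsf{PerronCSSP}(A,r,S_0)$ satisfies
$$\E\,\err(S)\le\sum_{i=1}^k2\,(4^{h_i+1}-1)\,\tau_{h_i}\bigl((I_m-P_{S_0})V_i\bigr).$$
\end{theorem}

\begin{proof}
Let $q$ be the initial value of $\sum_ih_i$. Further pivots cannot increase the error, so it suffices to bound it after $q$ pivots. The residual is nonzero throughout, because $r<\rho$. Label the pivots and update the $h_i$ as in Lemma \ref{lem:step}. At any time, let $D=\sum_ih_i$, and let $\omega$ be the number of wasted pivots so far. After $j$ pivots, $D-\omega=q-j$. With the convention $0/0=0$, define
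$$\alpha=\frac{\omega}{D},\qquad F=\|Y\|_F^2-2\Psi,\qquad\Phi=\alpha F+6\Psi .$$
We claim that $\Phi$ is a supermartingale.

Condition on the history before one of the first $q$ pivots, so that $D\ge\omega+1$. Summing Lemma \ref{lem:perron}(c) over the partition, and using $c_h\ge1$, gives
\begin{equation}\label{eq:F}
F\le\theta D .
\end{equation}
The next value of $\alpha$ is $\alpha_0=\omega/(D-1)$ after a productive pivot and $\alpha_1=(\omega+1)/D$ after a wasted one. These satisfy
$$\alpha_0(1-1/D)=\alpha,\qquad0\le\alpha_1-\alpha_0\le1/D,\qquad\alpha_1\le1 .$$
Indeed, $\alpha_1-\alpha_0=(D-1-\omega)/(D(D-1))$ when $D\ge2$, while $\alpha=\alpha_0=0$ and $\alpha_1=1$ when $D=1$.

By Lemma \ref{lem:perron}(b) and \eqref{eq:F},
$$\E F'=F-\theta+2\eta\le(1-1/D)F+2\eta .$$
Since $\|Y'\|_F\le\|Y\|_F$, we also have $F'\le F+2(\Psi-\Psi')$. Hence, by \eqref{eq:F} and Lemma \ref{lem:step},
$$\E[\one_{\mathcal W}F']\le\theta D\,\Prob(\mathcal W)+2\eta\le4D\eta+2\eta .$$
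Therefore
\begin{align*}
\E[\alpha'F']&=\alpha_0\,\E F'+(\alpha_1-\alpha_0)\,\E[\one_{\mathcal W}F']\\
&\le\alpha F+2\alpha_0\eta+4\eta+2(\alpha_1-\alpha_0)\eta\;\le\;\alpha F+6\eta .
\end{align*}
As $\E\Psi'=\Psi-\eta$, we obtain $\E\Phi'\le\Phi$, which proves the claim.

After $q$ pivots, $D=\omega$. If $D\ge1$, then $\alpha=1$ and $\Phi=\|Y\|_F^2+4\Psi$. If $D=0$, then $\Psi=\|Y\|_F^2$ and $\Phi=6\|Y\|_F^2$. In both cases $\Phi\ge\|Y\|_F^2$. Initially $\alpha=0$ and $\Phi=6\Psi$, which is the stated bound.
\end{proof}

Taking $S_0=\emptyset$, a single run of \textsf{PerronCSSP} has expected error at most $2(4^{d_*+1}-1)\Gopt(d)$ for every admissible $d$. For lines, planes and three-dimensional centroids the factors are $30$, $126$ and $510$, whatever the value of $k$.

The next theorem removes the exponential dependence on the dimension. We raise the parameter $t$ of a determinantal sample until only a few Voronoi sets are expected to be short of columns. We then give up on those few sets. Their cost is acceptable, and the columns they did not receive pay for the surplus taken from the other sets.

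\begin{theorem}\label{thm:reduce}
Let $d$ be admissible, let $\{V_i\}_{i=1}^k$ be any column partition, and put $\G=\sum_i\tau_{d_i}(V_i)$. There exist $t>0$ and nonnegative random integers $h_1,\ldots,h_k$, defined jointly with $S\sim\DPP_t(A)$, such that
$$\Prob\Bigl(|S|+\sum_{i=1}^kh_i\le r\Bigr)\ge\frac13\qquad\text{and}\qquad\E\sum_{i=1}^k4^{h_i}\tau_{h_i}\bigl((I_m-P_S)V_i\bigr)\le109\,(d_*+1)\,\G .$$
\end{theorem}

\begin{proof}
Write $g_i=\tau_{d_i}(V_i)$, $s_i=|S\cap\I_i|$ and $Y_i=(I_m-P_S)V_i$. Recall that $\G>0$.

\emph{Step 1: the choice of $t$.} Let $\kappa_{i1}\ge\kappa_{i2}\ge\cdots$ be the eigenvalues of
$$K(\I_i,\I_i)=tV_i^T(I_m+tAA^T)^{-1}V_i\preceq tV_i^TV_i .$$
They lie in $[0,1]$, depend continuously on $t$, and satisfy
\begin{equation}\label{eq:tail}
\sum_{j>d_i}\kappa_{ij}\le tg_i .
\end{equation}
Put $\mu_i(t)=\sum_{j\le d_i}(1-\kappa_{ij})$, and let $N(t)$ be the number of $i$ with $\mu_i(t)>1/2$. The function $N$ is bounded and lower semicontinuous. Hence there is a smallest $t\ge t_0:=1/(3\G)$ with $N(t)\le36\,t\G$. Fix this $t$, and write $\gamma=t\G\ge1/3$ and $\mu_i=\mu_i(t)$.

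We define a nonrandom set $\mathcal H\subset[k]$. If $t=t_0$, let $\mathcal H=\{i:\mu_i>1/2\}$. If $t>t_0$, then $N(t')>36\,t'\G$ for $t_0\le t'<t$. Letting $t'\uparrow t$ shows that at least $\lceil36\gamma\rceil$ indices have $\mu_i\ge1/2$. In this case choose $\mathcal H$ so that
$$\{i:\mu_i>1/2\}\subset\mathcal H\subset\{i:\mu_i\ge1/2\},\qquad|\mathcal H|=\lceil36\gamma\rceil .$$
In both cases $\mu_i\le1/2$ for $i\notin\mathcal H$, and $|\mathcal H|\le36\gamma+1\le39\gamma$.

\emph{Step 2: the dimensions $h_i$.} Let $T_i=S\setminus\I_i$ and $M_i=(I_m-P_{T_i})V_i$, so that $\tau_{d_i}(M_i)\le g_i$. Fix an SVD of $M_i$ for each value of $T_i$. By Lemma \ref{lem:dpp}(c), the law of $S\cap\I_i$ given $T_i$ is $\DPP_t(M_i)$. We may therefore adjoin a random set $J_i$ such that, given $T_i$, the pair $(J_i,S\cap\I_i)$ has the law in Lemma \ref{lem:dpp}(b) for $M_i$. To do so for all $i$ at once, draw each $J_i$ from its required conditional law given $S$, independently of the others. Put
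$$a_i=|J_i\cap[d_i]|,\qquad\ell_i=|J_i\setminus[d_i]|,\qquad\text{so that}\quad s_i=a_i+\ell_i\le d_i+\ell_i .$$
Given $T_i$, the variable $\ell_i$ is a sum of independent Bernoulli variables, with mean at most $t\tau_{d_i}(M_i)\le tg_i$. Consequently
\begin{equation}\label{eq:ell}
\E\ell_i\le tg_i,\qquad\E\,64^{\ell_i}\le e^{63tg_i}.
\end{equation}
Call $i$ \emph{retained} if $i\notin\mathcal H$ and $tg_i\le1/64$. Set $h_i=d_i-a_i$ for retained $i$, and $h_i=0$ for all other $i$.

\emph{Step 3: the energy.} Let $i$ be retained. The matrix $Y_i$ is the residual of $M_i$ after projecting out its columns in $S\cap\I_i$. Lemma \ref{lem:local} thus gives $\E[\tau_{h_i}(Y_i)\mid T_i,J_i]\le(s_i+1)g_i$. Both $h_i$ and $s_i$ are determined by $J_i$, and they satisfy $h_i=d_i-s_i+\ell_i$ and $s_i+1\le(d_i+1)2^{\ell_i}$. By the Cauchy--Schwarz inequality,
$$\E\bigl[4^{h_i}\tau_{h_i}(Y_i)\bigr]\le(d_i+1)g_i\,\E\bigl[4^{d_i-s_i}8^{\ell_i}\bigr]\le(d_i+1)g_i\bigl(\E\,16^{d_i-s_i}\bigr)^{1/2}\bigl(\E\,64^{\ell_i}\bigr)^{1/2}.$$
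By Lemma \ref{lem:dpp}(a), $\E\,16^{d_i-s_i}\le\prod_{j\le d_i}\bigl(1+15(1-\kappa_{ij})\bigr)\le e^{15\mu_i}$. Together with \eqref{eq:ell}, this gives
$$\E\bigl[4^{h_i}\tau_{h_i}(Y_i)\bigr]\le e^{15/4+63/128}(d_i+1)g_i\le70(d_i+1)g_i .$$

If $i$ is not retained, its term is $\|Y_i\|_F^2$. Lemma \ref{lem:dpp}(a), (d) and \eqref{eq:tail} give
$$\E\|Y_i\|_F^2=t^{-1}\E s_i\le d_i/t+g_i .$$
When $i\notin\mathcal H$ we have $1/t<64g_i$, so this is again at most $70(d_i+1)g_i$. The indices in $\mathcal H$ contribute at most $39\gamma d_*/t+\sum_{i\in\mathcal H}g_i=39d_*\G+\sum_{i\in\mathcal H}g_i$. Adding the three contributions proves the second assertion.

\emph{Step 4: the budget.} We have $s_i+h_i\le d_i+\ell_i$ for all $i$, and $h_i=0$ for $i\in\mathcal H$. Therefore
$$|S|+\sum_ih_i\le r+L-X,\qquad L=\sum_{i=1}^k\ell_i,\qquad X=\sum_{i\in\mathcal H}(d_i-s_i),$$
and it suffices to show that $\Prob(L\le X)\ge1/3$. By \eqref{eq:ell} and Markov's inequality, $\Prob(L<3\gamma)\ge2/3$.

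If $t=t_0$, then $3\gamma=1$. On the event $L<3\gamma$ every $\ell_i$ vanishes, so $s_i\le d_i$ for all $i$ and $X\ge0=L$.

If $t>t_0$, put $\mu=\sum_{i\in\mathcal H}\mu_i$, so that $\mu\ge18\gamma\ge6$. By \eqref{eq:tail}, $\E X\ge\mu-\gamma$. Apply Lemma \ref{lem:dpp}(a) to $\I=\bigcup_{i\in\mathcal H}\I_i$. Discarding the off-diagonal blocks from the Frobenius norm, we find
$$\operatorname{Var}X=\tr K(\I,\I)-\|K(\I,\I)\|_F^2\le\sum_{i\in\mathcal H}\sum_j\kappa_{ij}(1-\kappa_{ij})\le\mu+\gamma .$$
Chebyshev's inequality now yields
$$\Prob(X<3\gamma)\le\frac{\mu+\gamma}{(\mu-4\gamma)^2}\le\frac{19\cdot18}{14^2\,\mu}<\frac13 .$$
Hence $L<3\gamma\le X$ with probability at least $1/3$.
\end{proof}

Theorems \ref{thm:perron} and \ref{thm:reduce} together give our main result.

\begin{theorem}\label{thm:main}
Let $A\in\mathbb{R}^{m\times n}$ and $0<r<\rank(A)$, and let $C\in\mathbb{R}^{m\times r}$ be the output of $\mathsf{VolPerronCSSP}(A,r,\delta)$. With probability at least $1-\delta$,
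$$\|(I_m-CC^\dagger)A\|_F^2\le3500\,(d_*+1)\,\Gopt(d)$$
holds simultaneously for every $k\ge1$ and every admissible multi-index $d=(d_1,\ldots,d_k)$.
\end{theorem}

\begin{proof}
The quantity $(d_*+1)\Gopt(d)$ takes finitely many values. Let $\Lambda>0$ be the smallest, and apply Theorem \ref{thm:reduce} to a multi-index and a partition that attain it. Let $\mathcal F$ be the event $|S|+\sum_ih_i\le r$. Whenever $|S|\le r$, let $\widehat S=\mathsf{PerronCSSP}(A,r,S)$, computed with fresh randomness. On $\mathcal F$, Theorem \ref{thm:perron} applies conditionally on $S$ and the $h_i$. Since $2(4^{h+1}-1)\le8\cdot4^h$,
$$\E\bigl[\one_{\mathcal F}\,\err(\widehat S)\bigr]\le8\cdot109\,\Lambda=872\,\Lambda .$$
By Markov's inequality,
$$\Prob\bigl(|S|\le r\ \text{and}\ \err(\widehat S)\le3500\Lambda\bigr)\ge\frac13-\frac{872}{3500}>\frac1{12}.$$
Thus there is an $s\in\{0,\ldots,r\}$ with $\Prob\bigl(\err(\widehat S)\le3500\Lambda\,\big|\,|S|=s\bigr)>1/12$. Conditioned on $|S|=s$, the set $S$ is a volume sample of size $s$, so $\widehat S$ has the law of each candidate $S_{j,s}$. These candidates are independent, and the probability that all of them fail is at most $(11/12)^{12\ln(1/\delta)}\le\delta$.
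\end{proof}

\noindent\textbf{Remark: } Compared with Theorem \ref{thm:EO}, the conditioning factor has been replaced by $O(d_*+1)$ and the energy at termination by the global minimum. For the equal allocation $d_i=\lfloor r/k\rfloor$ used in \cite{EO1}, with $k\le r$, the factor is $O(r/k)$. Plain volume sampling is among the candidates, so the output also keeps the classical guarantee $\E\|(I_m-CC^\dagger)A\|_F^2\le(r+1)\|A-A_r\|_F^2$. Finally, since only $A^TA$ is used, the theorem applies as it stands to the trace-norm error of a Nystr\"om approximation, with the energy measured in feature space.

\medskip
We record three consequences. The first is a bound relative to the SVD. The second concerns the affine (\textsf{VQPCA}) energy, whose analysis was proposed in \cite{EO2}, and the third concerns the CUR decomposition.

\begin{corollary}
Suppose that $C$ satisfies the conclusion of Theorem \ref{thm:main}.
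\begin{enumerate}
\item[(a)] Let $A=B+N$, where the columns of $B$ lie in a union of subspaces whose dimensions form an admissible $d$, and $\|N\|_F^2\ge4r\|N\|_2^2$. Then
$$\|(I_m-CC^\dagger)A\|_F^2\le7000\,(d_*+1)\,\|A-A_r\|_F^2 .$$
\item[(b)] If $\mathcal L_1,\ldots,\mathcal L_k$ are affine subspaces of dimensions $d_i$ with $\sum_i(d_i+1)\le r$, then
$$\|(I_m-CC^\dagger)A\|_F^2\le3500\,(d_*+2)\sum_{x=1}^n\min_i\operatorname{dist}\bigl(A(:,x),\mathcal L_i\bigr)^2 .$$
\item[(c)] Suppose that $R^T$ satisfies the same conclusion for $A^T$, whose optimal energy we denote by $\Gopt'$. With $U=C^\dagger AR^\dagger$, all admissible $d$ and $d'$ satisfy
$$\|A-CUR\|_F^2\le3500\bigl((d_*+1)\Gopt(d)+(d_*'+1)\Gopt'(d')\bigr).$$
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $\Gopt(d)\le\|N\|_F^2$. Since $A-A_r=N-(A_r-B)$ and $\rank(A_r-B)\le2r$,
$$\|A-A_r\|_F^2\ge\tau_{2r}(N)\ge\|N\|_F^2-2r\|N\|_2^2\ge\tfrac12\|N\|_F^2 .$$
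For (b), each $\mathcal L_i$ lies in a linear subspace of dimension $d_i+1$. For (c), write $A-CUR=(I_m-CC^\dagger)A+CC^\dagger A(I_n-R^\dagger R)$. The two terms are orthogonal, and the second has norm at most $\|A(I_n-R^\dagger R)\|_F$.
\end{proof}

The hypothesis on $N$ in (a) holds with high probability for i.i.d.\ centered Gaussian noise once $\min\{m,n\}$ is a large enough multiple of $r$. Nothing is required of the noise level, the angles between the subspaces, or the number of columns near each of them.

\subsection{Optimality}

The dependence on $d_*$ in Theorem \ref{thm:main} cannot be improved. We use a block-diagonal version of the standard lower-bound example for the CSSP \cite{DRVW,GS}. For $h,k\ge1$ and $0<\epsilon<1$, let $e\in\mathbb{R}^{h+1}$ be the vector of ones, and put
\begin{equation}\label{eq:example}
Z=I_{h+1}-\frac{1-\epsilon}{h+1}\,ee^T,\qquad A=\operatorname{diag}(Z,\ldots,Z),\qquad d=(h,\ldots,h),\qquad r=kh,
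\end{equation}
with $k$ blocks. The singular values of $Z$ are $1$, repeated $h$ times, and $\epsilon$. Hence $\Gopt(d)=\|A-A_r\|_F^2=k\epsilon^2$.

\begin{proposition}
In \eqref{eq:example}, if $k(h+1)\epsilon^2\le1$, then every set $S$ of $r$ columns satisfies
$$\err(S)\ge\frac{h+1}{1+h\epsilon^2}\,\Gopt(d).$$
\end{proposition}

\begin{proof}
If some block contributes fewer than $h$ columns, then $\err(S)\ge\tau_{h-1}(Z)\ge1\ge(h+1)\Gopt(d)$. Otherwise exactly one column $x$ is omitted from each block. Its squared distance from the span of the others is $1/(Z^{-2})_{xx}=(h+1)\epsilon^2/(1+h\epsilon^2)$.
\end{proof}

Letting $\epsilon\to0$ shows that the factor must be at least $d_*+1$. The budget cannot be lowered either, since any $r-1$ columns leave an error of at least $1$.

We finish by showing that two more obvious approaches cannot give Theorem \ref{thm:main}. The first is to keep the best of polynomially many volume samples of size $r$.

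\begin{proposition}
In \eqref{eq:example}, take $h=1$, $k=r$ and $\epsilon^2=1/r$. A volume sample $S$ of size $r$ satisfies $\err(S)\ge\frac14\sqrt r\;\Gopt(d)$ with probability $1-O(2^{-\sqrt r/4})$.
\end{proposition}

\begin{proof}
Here $\Gopt(d)=1$. If $S$ misses exactly $j$ blocks, then it takes both columns from $j$ others, and $\err(S)\ge j$. The total squared volume of such sets is
$$\pi_j=\frac{r!}{j!\,j!\,(r-2j)!}\,(1+\epsilon^2)^{r-2j}\epsilon^{2j},\qquad\text{so}\qquad\frac{\pi_{j+1}}{\pi_j}=\frac{(r-2j)(r-2j-1)}{r(j+1)^2(1+1/r)^2}.$$
For large $r$ this ratio is at least $2$ whenever $j+1\le\sqrt r/2$. Therefore $\sum_{j\le\sqrt r/4}\pi_j=O(2^{-\sqrt r/4})\,\pi_{\lfloor\sqrt r/2\rfloor}$.
\end{proof}

The second approach is to compute a good partition first. The obstruction is the well-known theorem of Megiddo and Tamir \cite{MT} that it is NP-hard to decide whether $n$ given rational points in the plane can be covered by $k$ lines. We check that it persists when $r<\rank(A)$.

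\begin{proposition}
For every fixed $c>0$, it is NP-hard to find a partition of energy at most $n^c\,\Gopt(d)$, even when $d=(2,\ldots,2)$ and $r=2k<\rank(A)$.
\end{proposition}

\begin{proof}
We may assume that the points $(\xi_j,\xi_j')$ have integer coordinates bounded in absolute value by $b\ge1$, and that $n>2k$. Form the matrix with columns $(\xi_j,\xi_j',1)^T$, and append $\epsilon I_n$ below it to obtain $A$, which has rank $n$. If $k$ lines cover the points, then $\Gopt(d)\le n\epsilon^2$. On the other hand, a Voronoi set containing three noncollinear points has a nonsingular integer $3\times3$ submatrix with $\sigma_1\le3b$. That submatrix has $\sigma_3\ge(3b)^{-2}$, so the set contributes at least $(3b)^{-4}$ to the energy. Choose a rational $\epsilon>0$, of polynomial bit length, with $n^{c+1}\epsilon^2<(3b)^{-4}$. Then a partition of energy at most $n^c\Gopt(d)$ consists of collinear sets if and only if a cover exists.
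\end{proof}

\section{Conclusion}

We have shown that the existence of a good \textsf{CVOD} partition is enough for good columns to be found in polynomial time, although the partition itself may be intractable. With exactly $r$ columns, the squared error is within $O(d_*+1)$ of the globally optimal energy for every admissible multi-index at once, and this order is the best possible. The link between partition quality and reconstruction error studied in \cite{EO2} therefore holds for the best partition, and the price of using columns is set by the largest centroid dimension instead of the total dimension.

Several questions remain. Our constant is large, so Theorem \ref{thm:main} improves on the factor $r+1$ only when there are many Voronoi sets, and Theorem \ref{thm:perron} gives the better constant for small $d_*$. We also do not know whether $(d_*+1)\sum_i\tau_{d_i}(V_i)$ can be replaced by $\sum_i(d_i+1)\tau_{d_i}(V_i)$, which is attainable when the partition is given. Finally, the algorithm has not been tuned for speed or tested numerically. A version with cost nearly linear in $n$ would make it suitable for the large matrices that motivated partition-based methods.

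\end{document}
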